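\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{pro}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Ex}[theorem]{Example}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rK}{\mathrm{K}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\hG}{\widehat{\mathscr{G}}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\dd}{\,\mathrm{d}}
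\newcommand{\cspan}{\overline{\operatorname{span}}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step (#1):} }

\begin{document}

\title[Singular memory of irrational order]{Approximate controllability under lower-order perturbations for an evolution equation with singular memory of irrational order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate controllability, singular memory, resolvent family, lower-order perturbation, irrational order}
\subjclass[2020]{93B05, 45K05, 47A55, 93C25}

\begin{abstract}
We study the control system $w'=\rA w+\kappa*\rA w+\rK w+\rB u+f(t,w)$, where $\rA$ generates an analytic semigroup and has compact resolvent, and $\kappa(t)=\alpha e^{-\beta t}t^{\nu-1}/\Gamma(\nu)$ with $\alpha>0$, $\beta\ge0$, $0<\nu<1$. For $\rK=0$ and an integrably bounded Carath\'eodory function $f$, Arora and Ponce showed in super-reflexive spaces that approximate controllability is inherited from the linear system. We prove that, if $\nu$ is irrational, the same hypotheses on $f$ and on the unperturbed linear system suffice in every Banach space and for every time-independent linear operator $\rK$ of $\rA$-bound zero, however large. This follows from an exact formula for the closed reachable space. If $\nu$ is rational, the assertion fails for some $\rK$ of finite rank, provided that finitely many powers of the resolvent, applied to the range of $\rB$, never span a dense subspace. For irrational $\nu$ we also allow $f$ to grow arbitrarily after a short initial interval, and we approximate whole trajectories away from $t=0$. For this we assume that $\rK$ is a multiple of the identity, or that $\rK$ is bounded and $\rA$ is self-adjoint with resolvent in a Schatten class. The results are applied to a heat equation with singular memory, a nonlocal term and a localized control.
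\end{abstract}

\maketitle

\section{Introduction}\label{intro}

This paper is concerned with the approximate controllability of the evolution equation
\begin{equation}\label{SEq}
\left\{
\begin{aligned}
w'(t)&=\rA w(t)+\int_0^t\kappa(t-s)\rA w(s)\dd s+\rK w(t)+\rB u(t)+f(t,w(t)),\quad t\in(0,T],\\
w(0)&=\zeta .
\end{aligned}
\right.
\end{equation}
The state takes values in a Banach space $\WW$. The control $u$ lies in $\rL^2(J;\UU)$, where $J=[0,T]$ and $\UU$ is a Banach space, and it acts through a bounded linear operator $\rB:\UU\to\WW$. The operator $\rA$ generates an analytic semigroup and has compact resolvent. The linear operator $\rK$ does not depend on time and is of lower order than $\rA$; in particular, it may be any bounded operator. Precise assumptions on $\rK$ and $f$ are listed in Section \ref{Resolvent}. The memory kernel is
$$\kappa(t)=\alpha e^{-\beta t}\frac{t^{\nu-1}}{\Gamma(\nu)},\qquad \alpha>0,\quad\beta\ge0,\quad0<\nu<1 .$$
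We call $\nu$ the \emph{order} of the memory, and we call \eqref{SEq} with $\rK=0$ and $f=0$ the \emph{unperturbed system}.

Equations with memory in the principal part come from the Coleman--Gurtin theory of heat conduction \cite{CG} and from viscoelasticity \cite{Pruss}. Approximate controllability of the linear heat equation with memory was obtained by Barbu and Iannelli \cite{BI} through the Laplace transform, by Halanay and Pandolfi \cite{HP} for regular kernels, and by Pandolfi \cite{Pan} for singular kernels of fractional type.

For semilinear systems, the basic question is whether approximate controllability is inherited from the linear part. Without memory, this question was studied by Seidman \cite{Sei} and by Naito and Seidman \cite{NS}. The work closest to ours is that of Arora and Ponce \cite{AP}, who consider \eqref{SEq} with $\rK=0$. Their main result \cite[Theorem 3.11]{AP} gives a positive answer when $\WW$ is super-reflexive, $\UU$ is a separable Hilbert space, and $f$ is a Carath\'eodory function such that
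\begin{equation}\label{bound}
\|f(t,w)\|\le\gamma(t)\quad\text{for all }w\in\WW,\qquad\gamma\in \rL^1(J).
\end{equation}
They admit unbounded nonlinearities under a smallness condition and an extra hypothesis on the controllability operator \cite[Theorem 3.14]{AP}, and they state a version for general Banach spaces \cite[Theorem 3.15]{AP}; both are discussed in Remark \ref{compare}. Neutral equations with memory are treated in \cite{AN}. More recently, Jindal, Arora and Mohan \cite{JAM} considered neutral inclusions in spaces with uniformly convex dual, with nonlinearities that are bounded or, under further hypotheses, sublinear.

There is a good reason for such growth restrictions. Without memory, a linear term of rank one can already destroy approximate controllability (see Remark \ref{nomemory}). Accordingly, controllability results for heat equations with a nonlocal term $\int_\Omega k(\xi,\xi')w(t,\xi')\dd\xi'$ require conditions on $k$, such as the analyticity assumed in \cite{FLZ}; see also \cite{BH,Oli}.

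Our aim is to show that a singular memory of irrational order removes this obstruction. We obtain three results.

\begin{itemize}
\item[(1)] \emph{Arbitrary lower-order terms.} Let $\nu$ be irrational and let the unperturbed system be approximately controllable. Then \eqref{SEq} is approximately controllable for every $\rK$ of $\rA$-bound zero and every Carath\'eodory function $f$ satisfying \eqref{bound}, in arbitrary Banach spaces (Theorem \ref{main}). Thus, for irrational $\nu$, the bound \eqref{bound} in \cite[Theorem 3.11]{AP} can be replaced by $\|f(t,w)-\rK w\|\le\gamma(t)$ with any bounded $\rK$. Nothing is assumed about the size of $\rK$ or about the controllability of the perturbed linear system. In fact, the closed reachable space of that system is the closed span of the reachable spaces of all the memoryless systems
$$w'=(\rA+\eta\rK)w+\rB u,\qquad0\le\eta\le1$$
(Theorem \ref{reach}). This yields a necessary and sufficient condition.

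\item[(2)] \emph{Irrationality is necessary.} Suppose that finitely many powers of the resolvent of $\rA$, applied to the range of $\rB$, never span a dense subspace. This is the case for finitely many inputs in infinite dimension, and for the heat equation with a localized control. Then, for every rational $\nu$, assertion (1) fails for an explicit $\rK$ of finite rank (Theorem \ref{rational} and Corollary \ref{dichotomy}).

\item[(3)] \emph{Arbitrary growth after a short time.} In the setting of (1), suppose that $\rK$ is a multiple of the identity, or that $\rK$ is bounded and $\rA$ is self-adjoint with resolvent in a Schatten class. Then \eqref{bound} is needed only on an arbitrarily short interval $[0,\tau_0]$. Afterwards $f$ need only be integrably bounded on bounded sets. Moreover, the solution can be made to follow any continuous curve, uniformly on $[\tau,T]$ for any $\tau>0$, up to an arbitrarily small error (Theorem \ref{growth}).
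\end{itemize}
Proposition \ref{limits} shows that (1) extends neither to all Lipschitz nonlinearities nor to all operators $\rK(t)$ that depend continuously on time.

The proofs continue the Laplace transform of the resolvent family around the branch point of $\widehat\kappa$. The idea of exploiting an irrational order by analytic continuation comes from inverse source problems for fractional diffusion, see Janno and Kian \cite{JK} and Janno \cite{Jan}. For $\rK=0$, the linear density statement behind (3) is a dual analogue of the uniqueness theorem in \cite{Jan}, and it is in the spirit of Bucur's density theorem \cite{Buc}. The observation made here is that the continuation changes the coefficient of $\rA$ and leaves that of $\rK$ fixed, so that the two operators can be separated. To handle a general bounded $\rK$ in (3), we combine Fattorini's eigenvector test \cite{Fat} with the maximum principle on the analytic set where this test fails. The passage from linear to semilinear systems is a fixed point argument of the kind used in \cite{Sei,NS}, and we claim no novelty for it.

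Section \ref{Resolvent} constructs the resolvent family. Section \ref{Control} treats the linear and then the semilinear problem, and Section \ref{App} contains the application. The classical theorems that we use are stated in Appendix \ref{ap}.

We write $\langle\cdot,\cdot\rangle$ for the bilinear pairing of $\WW^*$ with $\WW$, and $x^*\perp M$ if $x^*\in\WW^*$ vanishes on $M\subseteq\WW$. The bounded operators on $\WW$ are denoted by $\mathcal L(\WW)$, and $\rR(\sigma,\rA)=(\sigma\rI-\rA)^{-1}$. The symbol $*$ stands for convolution on $[0,t]$ and a hat for the Laplace transform. The spaces may be real or complex. In the real case, arguments that involve complex parameters are carried out in the complexifications. This causes no loss, because complexification commutes with taking the closure of a subspace.

\section{Well-posedness and resolvent}\label{Resolvent}

The following two assumptions are in force in the whole paper.
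\begin{itemize}
\item[\textbf{(A)}] The operator $\rA$ generates an analytic $C_0$-semigroup on $\WW$ and has compact resolvent.
\item[\textbf{(K)}] The linear operator $\rK:D(\rA)\to\WW$ has $\rA$-bound zero: for every $\delta>0$ there is $C_\delta$ such that $\|\rK x\|\le\delta\|\rA x\|+C_\delta\|x\|$ for all $x\in D(\rA)$.
\end{itemize}
Assumption (A) follows from the standing hypotheses of \cite{AP}. For $r>0$ and $0<\theta<\pi/2$, let
$$\Sigma_{r,\theta}=\{\sigma\in\CC:|\sigma|>r,\ |\arg\sigma|<\tfrac\pi2+\theta\}.$$

\begin{lem}\label{pert}
There are a set $\Sigma=\Sigma_{r_0,\theta_0}$ and a constant $C_0$ with the following properties. For $\sigma\in\Sigma$ and $|\eta|<2$, the operator $\sigma\rI-\rA-\eta\rK:D(\rA)\to\WW$ is bijective. Its inverse is compact on $\WW$, is holomorphic in $(\sigma,\eta)$, and satisfies
\begin{equation}\label{resest}
\|\rR(\sigma,\rA+\eta\rK)\|\le C_0/|\sigma| .
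\end{equation}
Moreover, $\rK\rR(\sigma,\rA)$ is compact.
\end{lem}

\begin{proof}
By (A), we have $\|\rR(\sigma,\rA)\|\le C/|\sigma|$ on some set $\Sigma_{r_0,\theta_0}$. On this set,
$$\|\rK\rR(\sigma,\rA)\|\le\delta(1+C)+C_\delta C/|\sigma| .$$
Choosing $\delta$ small and then enlarging $r_0$, we obtain $\|\rK\rR(\sigma,\rA)\|\le1/4$. The assertions about the inverse follow from
$$\rR(\sigma,\rA+\eta\rK)=\rR(\sigma,\rA)\sum_{j\ge0}\big(\eta\rK\rR(\sigma,\rA)\big)^j .$$
Finally, let $\|x_j\|\le1$. Along a subsequence, $y_j=\rR(\sigma,\rA)x_j$ converges. Since $\|\rK(y_i-y_j)\|\le2\delta(1+C)+C_\delta\|y_i-y_j\|$ for every $\delta>0$, the same subsequence of $(\rK y_j)$ is a Cauchy sequence.
\end{proof}

We fix a real number $\sigma_0>r_0$ and put $\rR_0=\rR(\sigma_0,\rA)$. Lemma \ref{pert} gives
\begin{equation}\label{scale}
(\lambda\rI-\rK-m\rA)^{-1}=\frac1m\,\rR\Big(\frac\lambda m,\rA+\frac1m\rK\Big)\qquad\text{if }|m|>\frac12\text{ and }\frac\lambda m\in\Sigma .
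\end{equation}
Since $\widehat\kappa(\lambda)=\alpha(\lambda+\beta)^{-\nu}$, the Laplace transform of the linear part of \eqref{SEq} leads to
$$m(\lambda)=1+\alpha(\lambda+\beta)^{-\nu},\qquad\hG_\rK(\lambda)=\big(\lambda\rI-\rK-m(\lambda)\rA\big)^{-1},$$
where the principal branch of the power is used. We also put $a(t)=1+\int_0^t\kappa(s)\dd s$, so that $\widehat a(\lambda)=m(\lambda)/\lambda$.

\begin{lem}\label{family}
There are constants $C,\omega>0$ and a strongly continuous family $(\sG_\rK(t))_{t\ge0}$ in $\mathcal L(\WW)$ such that $\sG_\rK(0)=\rI$, $\|\sG_\rK(t)\|\le Ce^{\omega t}$, and
$$\int_0^\infty e^{-\lambda t}\sG_\rK(t)\dd t=\hG_\rK(\lambda),\qquad\lambda>\omega .$$
For $t>0$ the operator $\sG_\rK(t)$ is compact, and $t\mapsto\sG_\rK(t)\in\mathcal L(\WW)$ extends holomorphically to an open sector containing $(0,\infty)$.
\end{lem}

\begin{proof}
Fix $\theta\in(0,\theta_0)$. As $m(\lambda)\to1$ for $|\lambda|\to\infty$, there is $r>0$ such that $|m(\lambda)|>1/2$ and $\lambda/m(\lambda)\in\Sigma$ for $\lambda\in\Sigma_{r,\theta}$. By \eqref{resest} and \eqref{scale}, the function $\hG_\rK$ is holomorphic on $\Sigma_{r,\theta}$, takes compact values, and satisfies $\|\hG_\rK(\lambda)\|\le C_0/|\lambda|$. If $\omega>r/\cos\theta$, the sector $|\arg(\lambda-\omega)|<\pi/2+\theta$ lies in $\Sigma_{r,\theta}$. Theorem \ref{quoted}(a), applied in the Banach space of compact operators, now gives everything except strong continuity at $0$.

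For $x\in D(\rA)$ we have $\hG_\rK(\lambda)x=\lambda^{-1}x+\lambda^{-1}\hG_\rK(\lambda)(\rK x+m(\lambda)\rA x)$. By uniqueness of the Laplace transform,
$$\sG_\rK(t)x=x+\int_0^t\sG_\rK(s)\rK x\dd s+\int_0^ta(t-s)\sG_\rK(s)\rA x\dd s,\qquad t>0.$$
Hence $\sG_\rK(t)x\to x$ as $t\to0^+$. This extends to all $x\in\WW$ by density.
\end{proof}

We set $N=\sup_{t\in J}\|\sG_\rK(t)\|$. The family $\sG_0$ is the $(\alpha,\beta,\nu)$-resolvent family of \cite{AP}, since the two have the same Laplace transform.

For $f:J\times\WW\to\WW$ we use the following conditions. The first three are those of \cite{AP}.
\begin{itemize}
\item[\textbf{(F1)}] $f(t,\cdot)$ is continuous for a.e.\ $t\in J$, and $f(\cdot,w)$ is strongly measurable for every $w$.
\item[\textbf{(F2)}] For some $\gamma\in\rL^1(J)$, we have $\|f(t,w)\|\le\gamma(t)$ for a.e.\ $t\in J$ and all $w$.
\item[\textbf{(F3)}] For every $r>0$ there is $\gamma_r\in\rL^1(J)$ with $\|f(t,w)\|\le\gamma_r(t)$ for a.e.\ $t\in J$ and all $\|w\|\le r$.
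\item[\textbf{(F2)$_\tau$}] For some $\gamma\in\rL^1(0,\tau)$, we have $\|f(t,w)\|\le\gamma(t)$ for a.e.\ $t\in[0,\tau]$ and all $w$.
\end{itemize}

\begin{Def}
Let $u\in\rL^2(J;\UU)$. A \emph{mild solution} of \eqref{SEq} is a function $w\in C(J;\WW)$ such that
$$w(t)=\sG_\rK(t)\zeta+\int_0^t\sG_\rK(t-s)\big[\rB u(s)+f(s,w(s))\big]\dd s,\qquad t\in J.$$
\end{Def}

A bounded operator $\rK$ may equally well be regarded as a part of the nonlinearity.

\begin{pro}\label{consistent}
Let $\rK\in\mathcal L(\WW)$ and let $f$ satisfy \textup{(F1)} and \textup{(F3)}. Then $w\in C(J;\WW)$ is a mild solution of \eqref{SEq} if and only if
$$w=\sG_0\zeta+\sG_0*\big(\rB u+\rK w+f(\cdot,w)\big),$$
that is, if and only if it is a mild solution in the sense of \cite{AP} for the nonlinearity $\rK w+f(t,w)$.
\end{pro}

\begin{proof}
The identity $\hG_\rK=\hG_0+\hG_0\rK\hG_\rK$ gives $\sG_\rK=\sG_0+\sG_0*\rK\sG_\rK$. Hence, for $h\in\rL^1(J;\WW)$, the function $z=\sG_\rK\zeta+\sG_\rK*h$ solves $z=\sG_0\zeta+\sG_0*(\rK z+h)$. By Gronwall's lemma it is the only continuous solution. Now take $h=\rB u+f(\cdot,w)$.
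\end{proof}

\section{Controllability of systems}\label{Control}

In this section we first describe the reachable states and trajectories of the linear system, and then turn to \eqref{SEq}. Unless stated otherwise, $\WW$ and $\UU$ are arbitrary Banach spaces.

\subsection{Controllability operators}
We introduce the operator $\rP:\rL^2(J;\UU)\to C(J;\WW)$ and three kinds of closed subspaces of $\WW$:
\begin{equation}\label{Copt}
\left\{
\begin{aligned}
(\rP u)(t)&=\int_0^t\sG_\rK(t-s)\rB u(s)\dd s,\\
\sX_\rK&=\overline{\{(\rP u)(T):u\in\rL^2(J;\UU)\}},\\
\sR(\eta)&=\cspan\{e^{t(\rA+\eta\rK)}\rB v:t\ge0,\ v\in\UU\},\qquad0\le\eta\le1,\\
\WW_n&=\cspan\{\rR_0^j\rB v:1\le j\le n,\ v\in\UU\},\qquad n\ge1 .
\end{aligned}
\right.
\end{equation}
By Lemma \ref{pert}, $\rA+\eta\rK$ generates an analytic semigroup, and $\sR(\eta)$ is the closed reachable space of $w'=(\rA+\eta\rK)w+\rB u$. Taking Laplace transforms, we see that
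\begin{equation}\label{Rperp}
x^*\perp\sR(\eta)\iff\langle x^*,\rR(\sigma,\rA+\eta\rK)\rB v\rangle=0\quad\text{for all }v\in\UU,\ \sigma\in\Sigma .
\end{equation}
Since $\Sigma$ is connected, it suffices to check the right-hand side for a set of $\sigma$ with an accumulation point in $\Sigma$.

We use the same notion of controllability as \cite{AP}.

\begin{Def}
The system \eqref{SEq} is \emph{approximately controllable} on $J$ if, for all $\zeta,\zeta_1\in\WW$ and $\delta>0$, there are $u\in\rL^2(J;\UU)$ and a corresponding mild solution $w$ with $\|w(T)-\zeta_1\|<\delta$.
\end{Def}

For $f=0$ this means that $\sX_\rK=\WW$. In particular, the unperturbed system is approximately controllable if and only if $\sX_0=\WW$. To treat final states and trajectories together, we work in $C([\tau,T];\WW)$ with $0<\tau\le T$. For $\tau=T$ this space is $\WW$.

\begin{lem}\label{annih}
Let $0<\tau\le T$, and let $\mu\in C([\tau,T];\WW)^*$ vanish on $\rP u|_{[\tau,T]}$ for every control $u$. Define $\Phi:\CC\to\WW^*$ by $\langle\Phi(\lambda),x\rangle=\mu(t\mapsto e^{\lambda t}x)$. Then $\Phi$ is entire, and
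\begin{equation}\label{vanish}
\langle\Phi(\lambda),\hG_\rK(\lambda)\rB v\rangle=0\quad\text{for all }v\in\UU\text{ and all sufficiently large real }\lambda .
\end{equation}
\end{lem}

\begin{proof}
Expanding the exponential shows that $\Phi$ is entire. Fix $v\in\UU$ and put
$$\varphi(s)=\mu\big(\sG_\rK(\cdot-s)\rB v\big),\qquad s<\tau .$$
If $s$ varies in a small complex disc around a point of $(-\infty,\tau)$ and $t\in[\tau,T]$, then $t-s$ stays in a compact subset of the sector of holomorphy of $\sG_\rK$. Hence $\varphi$ is real analytic on $(-\infty,\tau)$. The controls $u=\phi v$ with $\phi\in C_c(0,\tau)$ give $\int_0^\tau\phi\varphi\dd s=0$. Therefore $\varphi$ vanishes on $(0,\tau)$, and so on $(-\infty,\tau)$.

For $\lambda>\omega$ and $t\in[\tau,T]$, we have
$$e^{\lambda t}\hG_\rK(\lambda)\rB v=\int_{-\infty}^0e^{\lambda s}\sG_\rK(t-s)\rB v\dd s+\big(\rP(e^{\lambda\cdot}v)\big)(t),$$
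and the integral converges in $C([\tau,T];\WW)$. The functional $\mu$ vanishes on both terms on the right.
\end{proof}

Irrationality enters only through the next lemma. It shows that the value $m(\lambda)$ in \eqref{vanish} can be replaced by an independent variable.

\begin{lem}\label{contin}
Let $\nu$ be irrational, and choose $\lambda_1\ge2r_0$ with $\widehat\kappa(\lambda_1)<1/2$. If an entire function $\Phi:\CC\to\WW^*$ satisfies \eqref{vanish}, then
\begin{equation}\label{free}
\langle\Phi(\lambda),(\lambda\rI-\rK-m\rA)^{-1}\rB v\rangle=0\quad\text{for all }v\in\UU,\ \lambda>\lambda_1,\ |m-1|<\tfrac12 .
\end{equation}
\end{lem}

\begin{proof}
\step{1} \emph{Continuation to all sheets.} For $z\in\CC$ put
$$\lambda_z=e^z-\beta,\qquad m_z=1+\alpha e^{-\nu z},\qquad M(z)=\lambda_z\rI-\rK-m_z\rA .$$
The set $D=\{z:m_z\ne0\}$ is open and has countable complement, so it is connected. For $z\in D$, the identity $-\rA\rR_0=\rI-\sigma_0\rR_0$ gives
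$$M(z)\rR_0=m_z\big(\rI+F(z)\big),\qquad F(z)=m_z^{-1}\big((\lambda_z-m_z\sigma_0)\rR_0-\rK\rR_0\big).$$
By Lemma \ref{pert}, $F$ is a holomorphic family of compact operators. For large real $z$ we have $m_z=m(\lambda_z)$, and $M(z)$ has the inverse $\hG_\rK(\lambda_z)$. By Theorem \ref{quoted}(b), the set $D'$ of those $z\in D$ for which $M(z):D(\rA)\to\WW$ is bijective is open and has countable complement in $\CC$. Thus $D'$ is connected, and $M(z)^{-1}=m_z^{-1}\rR_0(\rI+F(z))^{-1}$ is holomorphic on $D'$. The identity theorem and \eqref{vanish} yield
\begin{equation}\label{sheets}
\langle\Phi(\lambda_z),M(z)^{-1}\rB v\rangle=0,\qquad z\in D' .
\end{equation}

\step{2} \emph{Variation of the sheet.} Fix $\lambda>\lambda_1$. If $|m-1|<1/2$, then $\operatorname{Re}(\lambda/m)>0$ and $|\lambda/m|>r_0$. By \eqref{scale}, the operator $\lambda\rI-\rK-m\rA$ is therefore bijective, and the left-hand side of \eqref{free} is holomorphic in $m$ on this disc. At the points $z=\log(\lambda+\beta)+2\pi ij$, $j\in\mathbb Z$, we have
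$$\lambda_z=\lambda,\qquad m_z=1+e^{-2\pi ij\nu}\,\widehat\kappa(\lambda).$$
These values $m_z$ lie on a circle inside the disc, so the points $z$ belong to $D'$. The values are pairwise distinct because $\nu$ is irrational. By \eqref{sheets}, the zeros of our holomorphic function of $m$ accumulate inside the disc, and \eqref{free} follows.
\end{proof}

\subsection{Linear control problem and approximate controllability}
We begin with the closed reachable space.

\begin{theorem}\label{reach}
\begin{itemize}
\item[(a)] For every $\nu\in(0,1)$, we have $x^*\perp\sX_\rK$ if and only if $x^*\perp\hG_\rK(\lambda)\rB\UU$ for all sufficiently large real $\lambda$. In particular, $\sX_\rK$ does not depend on $T$, and $\sX_0=\sR(0)$.
\item[(b)] If $\nu$ is irrational, then
\begin{equation}\label{formula}
\sX_\rK=\cspan\bigcup_{0\le\eta\le1}\sR(\eta).
\end{equation}
In particular, $\sX_\rK\supseteq\sX_0$.
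\end{itemize}
\end{theorem}

\begin{proof}
(a) One implication is Lemma \ref{annih} with $\tau=T$, where $\Phi(\lambda)=e^{\lambda T}x^*$. Conversely, if $x^*\perp\hG_\rK(\lambda)\rB\UU$ for large $\lambda$, then $x^*\perp\sG_\rK(t)\rB\UU$ for all $t\ge0$ by uniqueness of the Laplace transform. Hence $x^*\perp\sX_\rK$.

For $\rK=0$ we have $\hG_0(\lambda)=m(\lambda)^{-1}\rR(\lambda/m(\lambda),\rA)$, and $\lambda/m(\lambda)$ increases continuously to infinity with $\lambda$. So $\sX_0$ and $\sR(0)$ have the same annihilator by \eqref{Rperp}, and they coincide by the Hahn--Banach theorem.

(b) Suppose that $x^*\perp\sR(\eta)$ for all $\eta\in[0,1]$. For large real $\lambda$ we have $1/m(\lambda)\in(0,1)$. Thus \eqref{scale}, \eqref{Rperp} and part (a) give $x^*\perp\sX_\rK$.

Conversely, let $x^*\perp\sX_\rK$ and $v\in\UU$. The function
$$\Psi(\sigma,\eta)=\langle x^*,\rR(\sigma,\rA+\eta\rK)\rB v\rangle$$
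is holomorphic on $\Sigma\times\{|\eta|<2\}$. By (a), Lemma \ref{contin} applies to the constant function $\Phi=x^*$. In view of \eqref{scale}, it gives $\Psi(\lambda\eta,\eta)=0$ for all $\lambda>\lambda_1$ and $\eta\in(2/3,1)$. For each such $\eta$, the function $\Psi(\cdot,\eta)$ vanishes on a half-line and hence on $\Sigma$. Then, for each $\sigma\in\Sigma$, the function $\Psi(\sigma,\cdot)$ vanishes on an interval and hence on the disc $|\eta|<2$. By \eqref{Rperp}, $x^*\perp\sR(\eta)$ for all $\eta\in[0,1]$. The two sides of \eqref{formula} therefore have the same annihilator.
\end{proof}

\begin{rem}\label{nomemory}
(i) The inclusion $\sX_\rK\supseteq\sX_0$ is an effect of the memory. Suppose that $\WW_1\ne\WW$, and take $0\ne x^*\perp\WW_1$. Put $y_0=\rR_0^*x^*$ and $y_1=(\rA\rR_0)^*x^*$. Then $y_0\ne0$, because $\rR_0$ has dense range, and $y_0\perp\rB\UU$, $\rA^*y_0=y_1$. Choose $e\in\WW$ with $\langle y_0,e\rangle=1$, and let $\rK w=-\langle y_1,w\rangle e$. Then $\langle y_0,w(t)\rangle$ is constant along every solution of the memoryless system $w'=(\rA+\rK)w+\rB u$.

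(ii) The right-hand side of \eqref{formula} can be all of $\WW$ although no single $\sR(\eta)$ is. In $\mathbb R^3$, let $\rB v=ve_1$, $\rA e_1=e_2$, $\rK e_1=e_3$, and let $\rA$ and $\rK$ vanish on $e_2$ and $e_3$. Then $\sR(\eta)=\operatorname{span}\{e_1,e_2+\eta e_3\}$.
\end{rem}

If $\nu=p/q$, then $(\lambda+\beta)^p\,\widehat\kappa(\lambda)^q=\alpha^q$. The next proof builds this relation into an operator of finite rank.

\begin{theorem}\label{rational}
Let $\nu=p/q$ with coprime integers $0<p<q$, and put $d=p+q$ and $n=d(d+1)/2$. Suppose that $\sX_0=\WW$ and $\WW_n\ne\WW$. Then there is $\rK\in\mathcal L(\WW)$ of rank at most $n$, independent of $T$, such that $\sX_\rK\ne\WW$.
\end{theorem}

\begin{proof}
\step{1} \emph{A chain of functionals.} Take $0\ne x^*\perp\WW_n$, and define $y_0,\dots,y_n\in\WW^*$ by $\langle y_j,x\rangle=\langle x^*,\rA^j\rR_0^nx\rangle$. Since $\rA^j\rR_0^n=(\sigma_0\rR_0-\rI)^j\rR_0^{n-j}$, we have
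\begin{equation}\label{chain}
y_j\perp\rB\UU\quad\text{and}\quad\rA^*y_j=y_{j+1}\qquad\text{for }0\le j<n .
\end{equation}

We claim that $y_0,\dots,y_n$ are linearly independent. First, $y_0\ne0$ because $\rR_0^n$ has dense range. Suppose that $y_k\in V=\operatorname{span}\{y_0,\dots,y_{k-1}\}$ for some $1\le k\le n$. Then $V$ is invariant under $\rA^*$. For $\sigma\in\Sigma$, the injective operator $\sigma\rI-\rA^*$ maps $V$ onto $V$. Hence $\rR(\sigma,\rA)^*y_0$ belongs to $V$ and vanishes on $\rB\UU$. By \eqref{Rperp}, $y_0\perp\sR(0)=\sX_0=\WW$, a contradiction.

We can therefore choose $e_0,\dots,e_{n-1}\in\WW$ with $\langle y_j,e_i\rangle=\delta_{ij}$ for $0\le i,j<n$.

\step{2} \emph{An ordering of monomials.} For real $\lambda>0$, write $s=\lambda+\beta$ and $z=\widehat\kappa(\lambda)$, so that
\begin{equation}\label{relation}
s^pz^q=\alpha^q .
\end{equation}
There are $n$ monomials in $s,z$ of degree at most $d-1$. We list them as $\psi_0,\dots,\psi_{n-1}$, in consecutive blocks. The first two blocks are
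$$\big(s^{p-1}z^q,\ s^{p-2}z^{q+1},\ \dots,\ z^{d-1}\big)\quad\text{and}\quad\big(s^{d-1},\ s^{d-2}z,\ \dots,\ s^pz^{q-1}\big).$$
They have $p$ and $q$ terms and exhaust the degree $d-1$. They are followed by the blocks $(s^k,s^{k-1}z,\dots,z^k)$ for $k=d-2,d-3,\dots,0$. For instance, if $\nu=1/2$, the list is $(z^2),(s^2,sz),(s,z),(1)$.

Put $\psi_{-1}=\psi_n=0$ and
$$\chi_j=s\psi_j-z\psi_{j-1},\qquad0\le j\le n .$$
If $\psi_{j-1}$ and $\psi_j$ lie in the same block, then $\chi_j=0$. By \eqref{relation},
$$\chi_0=\alpha^q,\qquad\chi_p=s^d-z^d,\qquad\chi_d=s^{d-1}-\alpha^q,\qquad\chi_n=-z .$$
The remaining indices correspond to the passage from the block of degree $k$ to the block of degree $k-1$, where $1\le k\le d-2$. There $\chi_j=s^k-z^{k+1}$. Thus every $\chi_j$ with $j\ne p$ is a linear combination of $\psi_0,\dots,\psi_{n-1}$. In other words, there are real numbers $c_{ji}$, independent of $\lambda$, such that
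\begin{equation}\label{chi}
\chi_j=\delta_{jp}\,(s^d-z^d)+\sum_{i=0}^{n-1}c_{ji}\psi_i,\qquad0\le j\le n .
\end{equation}

\step{3} \emph{The perturbation.} Define
\begin{equation}\label{Kdef}
\rK x=\sum_{i=0}^{n-1}\Big\langle\sum_{j=0}^nc_{ji}y_j-\beta y_i-y_{i+1},\,x\Big\rangle e_i,\qquad Y(\lambda)=\sum_{i=0}^{n-1}\psi_iy_i .
\end{equation}
For $x\in D(\rA)$, the relations \eqref{chain} and the choice of the $e_i$ give
$$\langle Y(\lambda),(s\rI-z\rA)x\rangle=\sum_{j=0}^n\chi_j\langle y_j,x\rangle,\qquad
\langle Y(\lambda),(\beta\rI+\rA+\rK)x\rangle=\sum_{j=0}^n\sum_{i=0}^{n-1}c_{ji}\psi_i\langle y_j,x\rangle .$$
Now $\lambda\rI-\rK-m(\lambda)\rA=(s\rI-z\rA)-(\beta\rI+\rA+\rK)$. Subtracting the two identities and using \eqref{chi}, we find
$$\langle Y(\lambda),(\lambda\rI-\rK-m(\lambda)\rA)x\rangle=(s^d-z^d)\langle y_p,x\rangle .$$
Take $\lambda$ large and $x=\hG_\rK(\lambda)\rB v$. The left-hand side is $\langle Y(\lambda),\rB v\rangle=0$, while $s^d>z^d$. Hence $y_p\perp\hG_\rK(\lambda)\rB\UU$. By Theorem \ref{reach}(a), the nonzero functional $y_p$ vanishes on $\sX_\rK$.
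\end{proof}

We next pass from final states to trajectories. The functional $\Phi(\lambda)$ in \eqref{free} now changes direction with $\lambda$, so the proof of Theorem \ref{reach}(b) no longer applies. We impose one of the following conditions.
\begin{itemize}
\item[\textbf{(H1)}] $\rK=c\rI$ for a scalar $c$, which may be zero.
\item[\textbf{(H2)}] $\WW$ is a Hilbert space, $\rA$ is self-adjoint, $\rR_0$ belongs to a Schatten class $\mathfrak S_\varrho$ with $1\le\varrho<\infty$, and $\rK\in\mathcal L(\WW)$ is arbitrary.
\end{itemize}
Under (H2) we need to study the operators
$$L(\varepsilon,\sigma)=\sigma(\rI-\varepsilon\rK)-\rA:D(\rA)\to\WW,\qquad(\varepsilon,\sigma)\in\CC^2 .$$

\begin{pro}\label{pencil}
Assume \textup{(H2)} and $\sR(0)=\WW$. Then the following holds for all but countably many $\varepsilon$ in some neighborhood of $0$. If $L(\varepsilon,\sigma)$ is bijective and $x^*\perp L(\varepsilon,\sigma)^{-1}\rB\UU$ for all $\sigma$ in a nonempty open subset of $\CC$, then $x^*=0$.
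\end{pro}

\begin{proof}
Put $k=\|\rK\|+1$, and consider the set on which the eigenvector test fails,
$$E=\{(\varepsilon,\sigma)\in\CC^2:\Ran L(\varepsilon,\sigma)+\rB\UU\ne\WW\}.$$

\step{1} \emph{$E$ is an analytic subset of $\CC^2$.} Give $D(\rA)$ the graph norm. Then $L(\varepsilon,\sigma)$ is a compact perturbation of the isomorphism $\sigma_0\rI-\rA$, hence a Fredholm operator. Let $L_*$ be its value at a fixed point of $\CC^2$. Choose a closed complement $X_1$ of $\ker L_*$ in $D(\rA)$ and a complement $Z$ of $\Ran L_*$ in $\WW$, and put $l=\dim Z<\infty$.

Near the fixed point, the map $(x,y)\mapsto L(\varepsilon,\sigma)x+y$ is an isomorphism of $X_1\times Z$ onto $\WW$. If $l=0$, then $E$ is empty there. If $l\ge1$, let $\Pi(\varepsilon,\sigma):\WW\to Z$ be the second component of the inverse. It is holomorphic in $(\varepsilon,\sigma)$ and surjective, and its kernel lies in $\Ran L(\varepsilon,\sigma)$. Therefore $(\varepsilon,\sigma)\in E$ if and only if all determinants formed by $l$ vectors of the type
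$$\Pi(\varepsilon,\sigma)\big(L(\varepsilon,\sigma)x+\rB v\big),\qquad x\in D(\rA),\ v\in\UU,$$
vanish. By Theorem \ref{quoted}(d), $E$ is a closed analytic set.

\step{2} \emph{Location of $E$.} Suppose that $(0,\sigma)\in E$. The proper subspace $\Ran(\sigma\rI-\rA)+\rB\UU$ is closed, since it contains a closed subspace of finite codimension. So some $y\ne0$ satisfies $\rA^*y=\sigma y$ and $y\perp\rB\UU$. Then $\langle y,e^{t\rA}\rB v\rangle=e^{\sigma t}\langle y,\rB v\rangle=0$, contrary to $\sR(0)=\WW$. Hence
\begin{equation}\label{miss}
E\cap\{\varepsilon=0\}=\emptyset .
\end{equation}
Since $\rA$ is self-adjoint, $\|\rR(\sigma,\rA)\|\le1/|\operatorname{Im}\sigma|$. If $|\operatorname{Im}\sigma|>k|\varepsilon||\sigma|$, it follows that $L(\varepsilon,\sigma)$ is bijective, with
\begin{equation}\label{Linv}
L(\varepsilon,\sigma)^{-1}=\rR(\sigma,\rA)\big(\rI-\varepsilon\sigma\rK\rR(\sigma,\rA)\big)^{-1},\qquad
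\|L(\varepsilon,\sigma)^{-1}\|\le\frac1{|\operatorname{Im}\sigma|-k|\varepsilon||\sigma|}.
\end{equation}
Thus $|\operatorname{Im}\sigma|\le k|\varepsilon||\sigma|$ on $E$.

As $E$ is closed and $(0,0)\notin E$, we can choose $0<\varepsilon_0\le1/(2k)$ such that $(\varepsilon,0)\notin E$ for $|\varepsilon|<\varepsilon_0$. Then $\operatorname{Re}\sigma\ne0$ on $E\cap\{|\varepsilon|<\varepsilon_0\}$. The function $\vartheta(\sigma)=\frac12\operatorname{Log}(\sigma^2)$, with the principal logarithm, is holomorphic for $\operatorname{Re}\sigma\ne0$. On $E\cap\{|\varepsilon|<\varepsilon_0\}$ it satisfies
\begin{equation}\label{theta}
\operatorname{Re}\vartheta(\sigma)=\log|\sigma|,\qquad|\operatorname{Im}\vartheta(\sigma)|=\arcsin\frac{|\operatorname{Im}\sigma|}{|\sigma|}\le2k|\varepsilon| .
\end{equation}

\step{3} \emph{Every point of $E$ with $|\varepsilon|<\varepsilon_0/2$ is isolated.} Let $E'$ be the set of non-isolated points of $E$. Suppose that $(\varepsilon_1,\sigma_1)\in E'$ and $\rho=|\varepsilon_1|<\varepsilon_0/2$. By \eqref{miss}, $\rho>0$. Consider the compact set
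$$\Lambda=\big\{(\varepsilon,\sigma)\in E':|\varepsilon|\le2\rho,\ \big|\log|\sigma/\sigma_1|\big|\le8k\rho\big\}$$
and the function
$$H(\varepsilon,\sigma)=\frac\rho\varepsilon\exp\Big(-\frac{(\vartheta(\sigma)-\log|\sigma_1|)^2}{32k^2\rho^2}\Big).$$
By Step (2), $H$ is holomorphic near $\Lambda$. By \eqref{theta}, we have $|H(\varepsilon_1,\sigma_1)|\ge1$ and
$$|H(\varepsilon,\sigma)|\le\frac\rho{|\varepsilon|}\exp\Big(\frac12-\frac{\log^2|\sigma/\sigma_1|}{32k^2\rho^2}\Big)\qquad\text{on }\Lambda .$$
The maximum principle in Theorem \ref{quoted}(d) gives a point $(\varepsilon_2,\sigma_2)\in\Lambda$ at which $|H|\ge1$ and one of the two inequalities defining $\Lambda$ is an equality. It cannot be the first one, since $\frac12e^{1/2}<1$. So it is the second one, and $1\le e^{-3/2}\rho/|\varepsilon_2|$. We have found $(\varepsilon_2,\sigma_2)\in E'$ with
$$|\varepsilon_2|\le\tfrac12|\varepsilon_1|,\qquad\big|\log|\sigma_2/\sigma_1|\big|\le8k|\varepsilon_1| .$$
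Repeating the argument, we obtain points $(\varepsilon_j,\sigma_j)\in E'$ with $\varepsilon_j\to0$ and $|\sigma_j|\le e^{16k|\varepsilon_1|}|\sigma_1|$. A subsequence converges to a point of $E\cap\{\varepsilon=0\}$, contrary to \eqref{miss}.

Consequently $E\cap\{|\varepsilon|<\varepsilon_0/2\}$ is countable. So, for all but countably many $\varepsilon$ with $|\varepsilon|<\varepsilon_0/2$,
\begin{equation}\label{hautus}
\Ran L(\varepsilon,\sigma)+\rB\UU=\WW\qquad\text{for every }\sigma\in\CC .
\end{equation}

\step{4} \emph{Conclusion.} For $|\varepsilon|<\varepsilon_0$, the operator $\rA_\varepsilon=(\rI-\varepsilon\rK)^{-1}\rA$ is closed and densely defined, and
$$\rR(\sigma,\rA_\varepsilon)=L(\varepsilon,\sigma)^{-1}(\rI-\varepsilon\rK).$$
Fix finitely many nonreal rays from the origin that divide the plane into angles smaller than $\pi/\varrho$. If $|\varepsilon|$ is small, then \eqref{Linv} shows that on these rays $\rR(\sigma,\rA_\varepsilon)$ belongs to $\mathfrak S_\varrho$ and has operator norm $O(1/|\sigma|)$. By Theorem \ref{quoted}(c), the generalized eigenvectors of $\rA_\varepsilon$ span a dense subspace.

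Take such an $\varepsilon$ that also satisfies \eqref{hautus}, and let $x^*$ be as in the statement. Since $\rA_\varepsilon$ has compact resolvent, $Y(\sigma)=x^*\circ L(\varepsilon,\sigma)^{-1}$ is a meromorphic $\WW^*$-valued function on $\CC$. By the identity theorem, $Y(\sigma)\perp\rB\UU$ wherever it is defined. Moreover,
$$\langle Y(\sigma),L(\varepsilon,\sigma)x\rangle=\langle x^*,x\rangle,\qquad x\in D(\rA).$$
If $Y$ had a pole at $\sigma_*$, its leading Laurent coefficient would be a nonzero functional vanishing on $\rB\UU$ and on $\Ran L(\varepsilon,\sigma_*)$. This contradicts \eqref{hautus}. Therefore $\langle x^*,\rR(\sigma,\rA_\varepsilon)x\rangle=\langle Y(\sigma),(\rI-\varepsilon\rK)x\rangle$ extends to an entire function for every $x\in\WW$. Its residues vanish, so $x^*$ vanishes on the range of every Riesz projection of $\rA_\varepsilon$. These ranges span a dense subspace, and hence $x^*=0$.
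\end{proof}

\begin{theorem}\label{track}
Let $\nu$ be irrational, let $\sX_0=\WW$, and assume \textup{(H1)} or \textup{(H2)}. Then $\{\rP u|_{[\tau,T]}:u\in\rL^2(J;\UU)\}$ is dense in $C([\tau,T];\WW)$ for every $\tau\in(0,T]$.
\end{theorem}

\begin{proof}
By Theorem \ref{reach}(a), $\sR(0)=\WW$. Let $\mu\in C([\tau,T];\WW)^*$ vanish on the subspace in question, and let $\Phi$ be as in Lemma \ref{annih}. By Lemma \ref{contin}, $\Phi$ satisfies \eqref{free}.

Under (H1), fix a large $\lambda$. Then \eqref{free} gives $\Phi(\lambda)\perp\rR((\lambda-c)/m,\rA)\rB\UU$ for $m$ near $1$. The points $(\lambda-c)/m$ fill an open subset of $\Sigma$, so $\Phi(\lambda)=0$ by \eqref{Rperp}.

Under (H2), we have $\lambda\rI-\rK-m\rA=mL(1/\lambda,\lambda/m)$. Proposition \ref{pencil} with $\varepsilon=1/\lambda$ gives $\Phi(\lambda)=0$ for all but countably many large real $\lambda$.

In both cases the entire function $\Phi$ vanishes identically. Differentiating at $\lambda=0$, we see that $\mu$ vanishes on all polynomials with coefficients in $\WW$. These are dense in $C([\tau,T];\WW)$, so $\mu=0$. The Hahn--Banach theorem finishes the proof.
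\end{proof}

\subsection{Semilinear control problem}
The following lemma transfers density from the linear to the semilinear system, in the manner of \cite{Sei,NS}. It holds for every $\nu\in(0,1)$.

\begin{lem}\label{transfer}
Let $0<\tau\le T$, and suppose that $\{\rP u|_{[\tau,T]}:u\in\rL^2(J;\UU)\}$ is dense in $C([\tau,T];\WW)$. Let $f$ satisfy \textup{(F1)}, \textup{(F3)} and \textup{(F2)}$_\tau$. Then, for all $\zeta\in\WW$, $y\in C([\tau,T];\WW)$ and $\delta>0$, there are a control $u$ and a corresponding mild solution $w$ of \eqref{SEq} such that
\begin{equation}\label{close}
\max_{\tau\le t\le T}\|w(t)-y(t)\|<\delta .
\end{equation}
\end{lem}

\begin{proof}
We may assume that $\delta<1$. Let $\|\cdot\|_\tau$ denote the maximum norm on $[\tau,T]$.

\step{1} \emph{Truncation.} Put $r=\|y\|_\tau+1$, and let $\pi_r$ be the radial retraction of $\WW$ onto its closed ball of radius $r$. Define $\tilde f(t,x)=f(t,x)$ for $t\le\tau$ and $\tilde f(t,x)=f(t,\pi_rx)$ for $t>\tau$. Then $\tilde f$ satisfies (F1), and $\|\tilde f(t,x)\|\le g(t)$ with $g=\gamma\mathbf 1_{[0,\tau]}+\gamma_r\in\rL^1(J)$. By Lemma \ref{compact}, the set
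$$Q=\overline{\{\sG_\rK\zeta+\sG_\rK*h:h\in\rL^1(J;\WW),\ \|h(t)\|\le g(t)\text{ a.e.}\}}$$
is a nonempty compact convex subset of $C(J;\WW)$.

\step{2} \emph{Choice of the control.} Cover $Q$ by finitely many open balls of radius $\delta/2$ with centers $z_i\in Q$. Let $(\phi_i)$ be a continuous partition of unity on $Q$ subordinate to this cover. By hypothesis, there are controls $u_i$ with $\|z_i+\rP u_i-y\|_\tau<\delta/2$. For $z\in Q$, put $u[z]=\sum_i\phi_i(z)u_i$. Then
\begin{equation}\label{select}
\|z+\rP u[z]-y\|_\tau\le\sum_i\phi_i(z)\big(\|z-z_i\|_\tau+\|z_i+\rP u_i-y\|_\tau\big)<\delta .
\end{equation}

\step{3} \emph{Fixed point.} The map
$$z\mapsto\sG_\rK\zeta+\sG_\rK*\tilde f\big(\cdot,z+\rP u[z]\big)$$
sends $Q$ into $Q$. It is continuous by (F1) and dominated convergence. By Schauder's theorem it has a fixed point $z$. Put $u=u[z]$ and $w=z+\rP u$. Then \eqref{close} holds by \eqref{select}. In particular, $\|w(t)\|\le r$ on $[\tau,T]$, so $\tilde f(t,w(t))=f(t,w(t))$ on $J$. Hence $w$ is a mild solution of \eqref{SEq}.
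\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\WW$ and $\UU$ be Banach spaces, and assume \textup{(A)}, \textup{(K)}, \textup{(F1)} and \textup{(F2)}.
\begin{itemize}
\item[(a)] For every $\nu\in(0,1)$, the system \eqref{SEq} is approximately controllable if and only if $\sX_\rK=\WW$.
\item[(b)] If $\nu$ is irrational, the system \eqref{SEq} is approximately controllable if and only if the spaces $\sR(\eta)$, $0\le\eta\le1$, span a dense subspace of $\WW$.
\item[(c)] If $\nu$ is irrational and the unperturbed system is approximately controllable, then \eqref{SEq} is approximately controllable.
\end{itemize}
\end{theorem}

\begin{proof}
Condition (F2) implies (F3) and (F2)$_T$. If $\sX_\rK=\WW$, then Lemma \ref{transfer} with $\tau=T$ gives approximate controllability. If instead $0\ne x^*\perp\sX_\rK$, then every mild solution satisfies
$$|\langle x^*,w(T)\rangle|\le N\|x^*\|\big(\|\zeta\|+\|\gamma\|_{\rL^1(J)}\big),$$
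so the final states are not dense. This proves (a). Parts (b) and (c) follow from (a) and Theorem \ref{reach}(b).
\end{proof}

\begin{cor}\label{dichotomy}
Assume \textup{(A)}. Suppose that the unperturbed system is approximately controllable and that $\WW_n\ne\WW$ for every $n\ge1$. Then the following are equivalent.
\begin{itemize}
\item[(i)] The order $\nu$ is irrational.
\item[(ii)] The system \eqref{SEq} is approximately controllable for every $\rK$ satisfying \textup{(K)} and every $f$ satisfying \textup{(F1)} and \textup{(F2)}.
\item[(iii)] The system \eqref{SEq} with $f=0$ is approximately controllable for every $\rK\in\mathcal L(\WW)$ of finite rank.
\end{itemize}
\end{cor}

\begin{proof}
Theorem \ref{main}(c) shows that (i) implies (ii), and (iii) is a special case of (ii). By Theorem \ref{rational}, (iii) implies (i).
\end{proof}

Under (H1) or (H2), the uniform bound on $f$ is needed only near $t=0$, and the conclusion is stronger.

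\begin{theorem}\label{growth}
Assume \textup{(A)} and either \textup{(H1)} or \textup{(H2)}. Let $\nu$ be irrational, and let the unperturbed system be approximately controllable. Suppose that $f$ satisfies \textup{(F1)}, \textup{(F3)} and \textup{(F2)}$_{\tau_0}$ for some $\tau_0\in(0,T]$. Then, for all $\tau\in(0,T]$, $\zeta\in\WW$, $y\in C([\tau,T];\WW)$ and $\delta>0$, there are $u\in\rL^2(J;\UU)$ and a corresponding mild solution $w$ of \eqref{SEq} on $J$ that satisfies \eqref{close}. In particular, \eqref{SEq} is approximately controllable.
\end{theorem}

\begin{proof}
Extending $y$ to the left by the constant $y(\tau)$, we may assume that $\tau\le\tau_0$. Then (F2)$_\tau$ holds, and the assertion follows from Theorem \ref{track} and Lemma \ref{transfer}.
\end{proof}

The last result of this section shows that the structure ``linear and time-independent, plus bounded'' in Theorem \ref{main}(c) cannot be replaced by a linear growth bound. It also shows that (F2)$_{\tau_0}$ cannot be omitted from Theorem \ref{growth}.

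\begin{pro}\label{limits}
Let $\nu\in(0,1)$ be arbitrary, let $\rK=0$, and suppose that $\WW_1\ne\WW$. Then \eqref{SEq} fails to be approximately controllable on $J$
\begin{itemize}
\item[(a)] for some globally Lipschitz function $f$ that does not depend on $t$;
\item[(b)] for some $f(t,w)=\rK_1(t)w$, where $\rK_1\in C(J;\mathcal L(\WW))$ has rank at most one.
\end{itemize}
\end{pro}

\begin{proof}
Let $y_0,y_1,e$ be as in Remark \ref{nomemory}(i). Let $h\in\rL^1(J;\WW)$ be extended by zero, and put $w=\sG_0\zeta+\sG_0*h$ on $[0,\infty)$. For large $\lambda$ we have
$$\lambda\langle y_0,\widehat w(\lambda)\rangle-m(\lambda)\langle y_1,\widehat w(\lambda)\rangle=\langle y_0,\zeta+\widehat h(\lambda)\rangle .$$
We divide by $\lambda$ and invert the transform. Since $y_0\perp\rB\UU$, it follows that every mild solution satisfies
$$\langle y_0,w(T)-\zeta\rangle=\int_0^T\big[a(T-t)\langle y_1,w(t)\rangle+\langle y_0,f(t,w(t))\rangle\big]\dd t .$$
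For (a), take $f(w)=a(T)|\langle y_1,w\rangle|e$. As $0<a(T-t)\le a(T)$, we obtain $\operatorname{Re}\langle y_0,w(T)-\zeta\rangle\ge0$ for every control. For (b), take $f(t,w)=-a(T-t)\langle y_1,w\rangle e$. Then $\langle y_0,w(T)-\zeta\rangle=0$ for every control.
\end{proof}

\begin{rem}\label{compare}
We compare these results with \cite{AP}, using Proposition \ref{consistent}.

(i) Theorem \ref{main}(a) with $\rK=0$ contains \cite[Theorem 3.11]{AP} for every $\nu$. General Banach spaces already appear, under (F2), in \cite[Theorem 3.15]{AP}. The gain therefore lies in parts (b) and (c) and in Theorem \ref{growth}.

(ii) For the nonlinearity $\rK w$, the smallness condition of \cite[Theorem 3.14]{AP} forces $3T\|\rK\|\le1$, and that theorem also assumes a bound, called (F) there, on the controllability operators. Neither restriction appears in Theorem \ref{main}(c). On the other hand, that theorem allows rational $\nu$ and small nonlinearities of a general form, and we do not claim to contain it.

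(iii) The statement of \cite[Theorem 3.15]{AP} mentions (F3), in parentheses, as an alternative to (F2). This variant cannot hold without further hypotheses. Indeed, the functions in Proposition \ref{limits}, as well as $\rK w$ with $\rK$ from Theorem \ref{rational}, satisfy (F1) and (F3). These counterexamples apply to the heat equation below, whose unperturbed system is approximately controllable on every interval $[0,t]$.
\end{rem}

\section{Application}\label{App}

We illustrate the results with a heat equation controlled from a small subdomain. Let $\Omega$ be a bounded connected open subset of a Euclidean space, with smooth boundary. Let $\mathcal O\subset\Omega$ be a nonempty open set with $\Omega\setminus\overline{\mathcal O}\ne\emptyset$.

\begin{Ex}
Consider the system
\begin{equation}\label{heat}
\left\{
\begin{aligned}
\partial_tw(t,\xi)&=\Delta w(t,\xi)+\int_0^t\kappa(t-s)\Delta w(s,\xi)\dd s+b(\xi)\cdot\nabla w(t,\xi)+c(\xi)w(t,\xi)\\
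&\quad+\int_\Omega k(\xi,\xi')w(t,\xi')\dd\xi'+\mathbf 1_{\mathcal O}(\xi)u(t,\xi)+h(t,w(t,\xi))\quad\text{in }(0,T]\times\Omega,\\
w&=0\quad\text{on }(0,T]\times\partial\Omega,\qquad w(0,\cdot)=\zeta ,
\end{aligned}
\right.
\end{equation}
where the real coefficients $b,c,k$ are bounded and measurable, and $h:J\times\mathbb R\to\mathbb R$ is continuous.
\end{Ex}

\noindent\textbf{Case 1:} Let $\WW=\rL^\ell(\Omega)$ and $\UU=\rL^\ell(\mathcal O)$ with $1<\ell<\infty$, and let $h$ be bounded.

\smallskip\noindent\textbf{Step 1:} \emph{Functional setting.} Let $\rA$ be the Laplacian with domain $\mathrm W^{2,\ell}(\Omega)\cap\mathrm W^{1,\ell}_0(\Omega)$. It is classical that $\rA$ satisfies (A). Let $\rB$ be extension by zero, and let $\rK w$ be the sum of the three terms that contain $b$, $c$ and $k$. Since $\rK$ is bounded from $\mathrm W^{1,\ell}(\Omega)$ to $\WW$, the inequality $\|w\|_{\mathrm W^{1,\ell}}\le\delta\|\rA w\|+C_\delta\|w\|$ gives (K). The function $f(t,w)=h(t,w(\cdot))$ satisfies (F1) and (F2).

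\smallskip\noindent\textbf{Step 2:} \emph{Irrational order.} Let $x^*\perp\sR(0)$. For $t>0$, the functional $x^*\circ e^{t\rA}$ is represented by $\varphi(t,\cdot)$, where $\varphi$ solves the heat equation and vanishes on $(0,\infty)\times\mathcal O$. Solutions of the heat equation are real analytic in the space variable, so $\varphi=0$. Letting $t\to0^+$, we get $x^*=0$. Thus $\sX_0=\sR(0)=\WW$. By Theorem \ref{main}(c), the system \eqref{heat} is approximately controllable whenever $\nu$ is irrational.

\smallskip\noindent\textbf{Step 3:} \emph{Rational order.} Take $0\ne\phi\in C_c^\infty(\Omega\setminus\overline{\mathcal O})$ and $x^*=(\sigma_0-\Delta)^n\phi$. Integration by parts gives
$$\langle x^*,\rR_0^jg\rangle=\int_\Omega g\,(\sigma_0-\Delta)^{n-j}\phi\dd\xi,\qquad1\le j\le n,\quad g\in\WW .$$
Hence $0\ne x^*\perp\WW_n$, and $\WW_n\ne\WW$ for every $n$. In the proof of Theorem \ref{rational} we now have $y_j=\Delta^j\phi$, and the $e_i$ can be chosen in the span of these functions. The operator \eqref{Kdef} is then an integral operator with a kernel $k\in C_c^\infty(\Omega\times\Omega)$. By Theorem \ref{main}(a), the system \eqref{heat} with this kernel and $b=0$, $c=0$ is not approximately controllable. We have proved the following.

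\begin{pro}
Consider \eqref{heat} in $\rL^\ell(\Omega)$, $1<\ell<\infty$. If $\nu$ is irrational, it is approximately controllable for every $T>0$, all bounded measurable $b,c,k$, and every bounded continuous $h$. If $\nu$ is rational, there is $k\in C_c^\infty(\Omega\times\Omega)$ such that, with $b=0$ and $c=0$, it is not approximately controllable for any $T>0$ and any bounded continuous $h$.
\end{pro}

\noindent\textbf{Case 2:} Let $\nu$ be irrational, $\WW=\rL^2(\Omega)$, $\UU=\rL^2(\mathcal O)$ and $b=0$. Then $\rK$ is bounded and $\rA$ is self-adjoint. By Weyl's law, $\rR_0$ belongs to a Schatten class, so (H2) holds. Suppose that $|h(t,s)|\le C(1+|s|)$ and that $h$ is bounded on $[0,\tau_0]\times\mathbb R$ for some $\tau_0>0$. Theorem \ref{growth} shows that, for arbitrary bounded $c$ and $k$ and every $\tau\in(0,T]$, the controlled solutions with a given initial value are dense in $C([\tau,T];\rL^2(\Omega))$. This remains true if a nonlocal term such as $(t-\tau_0)_+e^{\|w\|}w$ is added to the equation.

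\medskip\noindent\textbf{Case 3:} Let $\nu$ be irrational, $\WW=C_0(\Omega)$ and $\UU=C_0(\mathcal O)$. Let $b=0$, $k=0$, and let $c$ be constant, so that (H1) holds. The Dirichlet Laplacian generates an analytic semigroup on the nonreflexive space $\WW$ (see \cite[Section 6.1]{ABHN}), and its resolvent is compact by elliptic regularity. The argument of Step 2, where $x^*$ is now a finite measure, gives $\sX_0=\WW$.

Suppose that $h(t,0)=0$ and that $h$ is bounded on $[0,\tau_0]\times\mathbb R$ for some $\tau_0>0$. An example is
$$h(t,s)=\sin s\pm(t-\tau_0)_+s^3 .$$
Then (F1), (F3) and (F2)$_{\tau_0}$ hold. By Theorem \ref{growth}, for every $\tau\in(0,T]$, each continuous function on $[\tau,T]\times\overline\Omega$ that vanishes on $[\tau,T]\times\partial\Omega$ is a uniform limit of controlled solutions with a given initial value. No sign or growth condition is imposed on $h$ for $t>\tau_0$.

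\section{Concluding Remarks}

For an analytic generator with compact resolvent and a memory of irrational order, we identified the closed reachable space under any time-independent perturbation of $\rA$-bound zero. Such a perturbation can only enlarge this space. As a result, the theorem of Arora and Ponce extends to nonlinearities that stay within integrable distance of an arbitrary bounded linear operator. When $\WW_n\ne\WW$ for all $n$, this extension fails for every rational order. Under (H1) or (H2), we also obtained the approximation of whole trajectories, with no growth restriction after a short initial interval.

Three questions remain open. We do not know whether Theorem \ref{growth} holds under (A) and (K) alone. We do not know the smallest $n$ for which Theorem \ref{rational} is true. Finally, the arguments are qualitative and give no bound for the cost of the controls.

\appendix
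\section{Auxiliary results}\label{ap}

We first prove the compactness statement used in Lemma \ref{transfer}. It is standard; for $\rK=0$, compare the appendix of \cite{AP}.

\begin{lem}\label{compact}
Let $0\le g\in\rL^1(J)$. The functions $\sG_\rK*h$, where $h\in\rL^1(J;\WW)$ and $\|h(t)\|\le g(t)$ a.e., form a convex and relatively compact subset of $C(J;\WW)$.
\end{lem}

\begin{proof}
Convexity is clear. For $\delta>0$, put $\sG^\delta(t)=\min\{t/\delta,1\}\sG_\rK(t)$ for $t\ge0$ and $\sG^\delta(t)=0$ for $t<0$. By Lemma \ref{family}, $\sG^\delta$ takes compact values and is uniformly continuous on $[-T,T]$ in the operator norm. Hence the functions $(\sG^\delta*h)(t)=\int_0^T\sG^\delta(t-s)h(s)\dd s$ are equicontinuous. Their values lie in $\|g\|_{\rL^1}$ times the closed convex hull of the totally bounded set $\{\sG^\delta(t)x:t\in J,\ \|x\|\le1\}$, and this hull is compact. By the Arzel\`a--Ascoli theorem, the functions $\sG^\delta*h$ form a relatively compact set. Finally,
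$$\|\sG_\rK*h-\sG^\delta*h\|_{C(J;\WW)}\le N\sup_{t\in J}\int_{\max\{t-\delta,0\}}^tg(s)\dd s,$$
and the right-hand side tends to $0$ with $\delta$. So the original set is totally bounded.
\end{proof}

The following classical results were used without proof.

\begin{theorem}\label{quoted}
\begin{itemize}
\item[(a)] \textup{(\cite[Theorem 2.6.1]{ABHN})} Let $\omega\in\mathbb R$ and $0<\theta\le\pi/2$. Let $F$ be a holomorphic function with values in a Banach space on the sector $|\arg(\lambda-\omega)|<\pi/2+\theta$, and suppose that $(\lambda-\omega)F(\lambda)$ is bounded. Then there is a holomorphic function $G$ on the sector $|\arg t|<\theta$ such that $e^{-\omega t}G(t)$ is bounded on every smaller sector and $\widehat G(\lambda)=F(\lambda)$ for $\lambda>\omega$.

\item[(b)] \textup{(\cite[Theorem VII.1.9]{Kato})} Let $F$ be a holomorphic family of compact operators on a Banach space, defined on a connected open set $D\subseteq\CC$. If $\rI+F(z)$ is invertible for one $z\in D$, then it is invertible for all but finitely many $z$ in each compact subset of $D$.

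\item[(c)] \textup{(\cite[Corollary XI.9.31]{DS})} Let $S$ be a closed densely defined operator on a Hilbert space, with a resolvent in $\mathfrak S_\varrho$, where $1\le\varrho<\infty$. Suppose that finitely many rays from the origin divide the plane into angles smaller than $\pi/\varrho$, and that $\rR(\sigma,S)$ exists and is polynomially bounded for large $\sigma$ on these rays. Then the generalized eigenvectors of $S$ span a dense subspace.

\item[(d)] \textup{(\cite[Chapter 1]{Chirka})} Let $E\subseteq\CC^2$ coincide, near every point of $\CC^2$, with the common zero set of some family of holomorphic functions. Then $E$ is a closed analytic set. Its non-isolated points form a closed analytic set $E'$ without isolated points. If $\Lambda\subseteq E'$ is nonempty and compact and $H$ is holomorphic near $\Lambda$, then $\max_\Lambda|H|$ is attained on the boundary of $\Lambda$ relative to $E'$.
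\end{itemize}
\end{theorem}

The last assertion in (d) follows from the maximum principle on analytic sets. If it failed, the set of maximum points would be compact and open in $E'$. It would then be a compact analytic set, hence finite, and its points would be isolated in $E'$.

\end{document}
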